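# Reciprocal Regression Curves: Which Pairs of Continuous Curves Come from One Bivariate Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate distribution has two regression curves and, in the sense of Bjerve and Doksum, two correlation curves. We ask which pairs can occur. For two continuous curves on arbitrary open intervals, we find a necessary and sufficient condition for them to be the regressions of $Y$ on $X$ and of $X$ on $Y$ under one everywhere positive density. The regressions may be defined by means, quantiles or other monotone M-functionals, and the scores are required to be square integrable. Unless both curves are constant, there are exactly two obstructions. One is a "pinwheel", described by four inequalities. The other is a failure of regression toward the center at a corner, decided by a series test. We deduce that two continuous functions from the real line to $(-1,1)$, not both zero, are the mean–variance correlation curves of some density with positive marginals if and only if they do not have weakly opposite signs throughout. Finally, among smooth location parameters of positive densities on a compact interval, the M-functionals (in the wide sense) are the only ones whose two correlation curves can never have strictly opposite signs throughout.

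**1. Introduction.** When $(X,Y)$ is bivariate normal, its two regression lines are closely tied to each other. Their slopes have the same sign, and the product of the slopes is $\rho^2$. Conversely, any two lines whose slopes have product in $(0,1)$ belong to some normal distribution. This reciprocity is what allowed Galton (1888) to describe both regressions by one index.

For data shaped like twisted pears or bananas, the regressions are curves. Bjerve and Doksum (1991, 1993) turned the slope of each curve into a local correlation, and allowed the mean to be replaced by any location parameter. They noted that the resulting curves $\rho_{XY}$ and $\rho_{YX}$ generally differ. Their property (ix) combines the two by a signed geometric mean when the signs agree, and assigns the value zero otherwise. This leaves open how much of Galton's reciprocity survives. If one study reports the regression of disease on symptom and another the regression of symptom on disease, when can both be describing the same population?

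The asymmetry of correlation curves is a recurring theme in later work on local dependence; see Jones (1996) and the survey by Tjøstheim, Otneim and Støve (2022). Compatibility itself has mostly been studied when much more than two curves is specified. Narumi (1923) placed location–scale restrictions on both families of conditional distributions. Arnold and Press (1989) settled the case where both families are given completely. The book of Arnold, Castillo and Sarabia (1999) also treats specifications involving conditional moments. On a finite grid, our question is a linear feasibility problem. For general curves we know of no earlier criterion, either for means or for medians.

Section 2 states the criterion and Section 3 specializes it. Sections 4 and 5 contain the proof. Section 6 finds the possible pairs of correlation curves, Section 7 treats general location parameters, and Section 8 gives examples. Throughout, the marginal distributions are not prescribed.

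**2. A compatibility criterion.** A *score* is a nondecreasing function $\psi$ on $\mathbb R$, continuous except possibly at $0$, such that $\operatorname{sign}\psi(u)=\operatorname{sign}u$ and $|\psi(u\pm1)|\le C(1+|\psi(u)|)$. Its M-functional (Huber (1964)) is the root $c$ of $E\psi(Y-c)=0$. The score $u$ gives the mean and the score $\operatorname{sign}u$ gives the median. Quantiles, expectiles and Huber's parameter are also included.

Let $I$ and $J$ be open intervals, possibly unbounded, and let $f:I\to J$ and $g:J\to I$ be continuous. Fix scores $\psi$ for $Y$ and $\chi$ for $X$, and set

$$a(x,y)=\psi(y-f(x)),\qquad b(x,y)=\chi(x-g(y)),\qquad W(x,y)=1+\chi(x)^2+\psi(y)^2 .$$

We call $f$ and $g$ **compatible** if there is a probability density $p>0$ on $I\times J$ with $\iint Wp<\infty$ and

$$\int a(x,y)p(x,y)\,dy=0\ \text{ for a.e. }x,\qquad \int b(x,y)p(x,y)\,dx=0\ \text{ for a.e. }y. \tag{2.1}$$

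For means, this says that the variances are finite, $E(Y|X)=f(X)$ and $E(X|Y)=g(Y)$. For quantiles there is no moment condition.

Reflecting an axis gives a problem of the same kind. For the $y$-axis, one replaces $y$ by $-y$ and $\psi(u)$ by $-\psi(-u)$. We therefore give each definition in one orientation and extend it by reflection.

**(i) Pinwheels.** The curves form a *pinwheel* if there are $x_-\le x_+$ in $I$ and $y_-\le y_+$ in $J$ such that

$$\begin{aligned}f(x)&\le y_-\ \text{ for }x<x_-, &\qquad f(x)&\ge y_+\ \text{ for }x>x_+,\\ g(y)&\ge x_+\ \text{ for }y<y_-, & g(y)&\le x_-\ \text{ for }y>y_+,\end{aligned}\tag{2.2}$$

or if this holds after reflecting the $y$-axis. An increasing $f$ and a decreasing $g$ whose graphs cross give the simplest instance, but (2.2) does not require monotonicity.

**(ii) Free and blocked corners.** The neighborhoods of the upper right corner of $I\times J$ are the sets $(x',\sup I)\times(y',\sup J)$. This corner is *free* if each of its neighborhoods contains a point lying beyond both curves, that is, a point with $y>f(x)$ and $x>g(y)$. Otherwise it is *blocked*. For two lines through the origin with positive slopes, the corner is free exactly when the product of the slopes is less than one. Freeness is thus a weak form of regression toward the center.

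**(iii) Sealed corners.** A *staircase* is a sequence of points $z_{2n}=(x_n,y_n)$, $z_{2n+1}=(x_{n+1},y_n)$, $n\ge0$, with $a>0>b$ at the even points and $b>0>a$ at the odd points. Both coordinates then increase. Its weights are defined by $w_0=1$ and

$$w_{2n}b(z_{2n})+w_{2n+1}b(z_{2n+1})=0,\qquad w_{2n+1}a(z_{2n+1})+w_{2n+2}a(z_{2n+2})=0 .\tag{2.3}$$

The staircase is *summable* if $\sum w_kW(z_k)<\infty$. The upper right corner is *sealed* if it is blocked and has a neighborhood containing no summable staircase.

Two constant curves are always compatible, since $X$ and $Y$ can be taken independent. The following theorem covers every other case.

**Theorem 2.1.** *Let $f:I\to J$ and $g:J\to I$ be continuous and not both constant. They are compatible if and only if they do not form a pinwheel and none of the four corners is sealed.*

*If there is no pinwheel and all four corners are free, then $p$ can be chosen continuous, with finite moments of all orders, and with (2.1) holding for every $x$ and $y$.*

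**3. Means, medians and quantiles.** The scores enter Theorem 2.1 only through the series at a blocked corner. This has the following immediate consequence.

**Corollary 3.1.** *Suppose that all four corners are free and the curves are not both constant. Then, whatever the scores, $f$ and $g$ are compatible if and only if they do not form a pinwheel. In particular, they are compatible as mean regressions if and only if they are compatible as median regressions.*

All corners are free if the range of $f$ is relatively compact in $J$, or that of $g$ in $I$; see Lemma 4.1. They are also free if $I=J=\mathbb R$, $|f(x)|\le c+\beta|x|$ and $|g(y)|\le c+\gamma|y|$, where $\beta,\gamma>0$ and $\beta\gamma<1$. To see this, take the points $(\pm x,\pm\lambda x)$ with $\beta<\lambda<1/\gamma$ and $x$ large.

For quantiles the series can always be evaluated.

**Corollary 3.2.** *Continuous curves, not both constant, are compatible as median regressions if and only if they do not form a pinwheel and all four corners are free. More generally, let $f$ and $g$ be prescribed as the conditional $\alpha$- and $\beta$-quantiles. Then a blocked upper right corner is sealed if and only if $\alpha+\beta\le1$.*

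**Proof.** The score of the $\alpha$-quantile equals $\alpha$ for $u>0$ and $\alpha-1$ for $u<0$. So $W$ is bounded, and every staircase has $w_{k+2}/w_k=(1-\alpha)(1-\beta)/(\alpha\beta)$. This ratio is less than one exactly when $\alpha+\beta>1$. By Lemma 4.1, every neighborhood of a blocked corner contains a staircase. ∎

For means, the following test is often enough.

**Proposition 3.1.** *Let $\psi(u)=\chi(u)=u$. Suppose that there is an increasing affine function $\ell$ with $f\ge\ell$ near $\sup I$ and $g\ge\ell^{-1}$ near $\sup J$. Then the upper right corner is sealed.*

**Proof.** No point has both $y>\ell(x)$ and $x>\ell^{-1}(y)$, so the corner is blocked. Let $\lambda$ be the slope of $\ell$. For a staircase near the corner, let $d_k$ be the value of $|y-\ell(x)|$ at $z_k$. At even points $0<a\le d_k\le\lambda|b|$, and at odd points $0<\lambda b\le d_k\le|a|$. By (2.3), $w_kd_k$ is positive and nondecreasing. Since $d_k\le CW(z_k)$, the staircase is not summable. ∎

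**4. Necessity of the criterion.** Let $(X,Y)$ have a density $p$ as in the definition of compatibility.

**4(a). Pinwheels.** Suppose that (2.2) holds. Define

$$\psi^*(y)=\begin{cases}\psi(y-y_-),&y<y_-,\\ 0,&y_-\le y\le y_+,\\ \psi(y-y_+),&y>y_+,\end{cases}$$

and define $\chi^*$ in the same way from $x_-$ and $x_+$. Both $\psi^*(Y)$ and $\chi^*(X)$ are square integrable, and $\psi(y-y_+)\le\psi^*(y)\le\psi(y-y_-)$. For almost every $x<x_-$,

$$E\{\psi^*(Y)|x\}\le E\{\psi(Y-y_-)|x\}\le E\{\psi(Y-f(x))|x\}=0. \tag{4.1}$$

Similarly $E\{\psi^*(Y)|x\}\ge0$ for almost every $x>x_+$. Hence $E\chi^*(X)\psi^*(Y)\ge0$. Conditioning on $Y$ and using the second line of (2.2) gives $E\chi^*(X)\psi^*(Y)\le0$.

It follows that equality holds almost everywhere in (4.1) and its three analogues. Since $p>0$, the first inequality in (4.1) is strict if $y_-<y_+$, and the second is strict if $f(x)<y_-$. We conclude that $y_-=y_+$, $x_-=x_+$, $f\equiv y_-$ and $g\equiv x_-$. This is the excluded case of two constants.

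**4(b). Corners.** We first describe the curves near a blocked corner. The lemma does not involve $p$.

**Lemma 4.1.** *Suppose that the upper right corner is blocked. Then $f(x)\to\sup J$ as $x\to\sup I$, and $g(y)\to\sup I$ as $y\to\sup J$. Moreover, there are points $(x',y')\in I\times J$ arbitrarily near the corner such that*

$$\begin{aligned}x>x',\ a(x,y)>0\ &\Longrightarrow\ y>y',\ b(x,y)<0,\\ y>y',\ b(x,y)>0\ &\Longrightarrow\ x>x',\ a(x,y)<0 .\end{aligned}\tag{4.2}$$

**Proof.** Take a neighborhood $Q=(x^*,\sup I)\times(y^*,\sup J)$ in which $a$ and $b$ are never both positive. In $Q$, $a>0$ implies $b<0$, because if $b=0$ a small increase in $x$ would make both positive. Likewise $b>0$ implies $a<0$. Thus $f(x)>y$ whenever $y>y^*$ and $x>\max\{x^*,g(y)\}$. This gives the first limit, and the second is symmetric.

There are therefore points $y'>y^*$ arbitrarily near $\sup J$ with $g(y')=\min_{y\ge y'}g(y)>x^*$. Put $x'=g(y')$. Then $x>x'$ implies $f(x)>y'$, and $y>y'$ implies $g(y)\ge x'$. These facts give (4.2). ∎

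We now use $p$ to produce a summable staircase beyond any such point $(x',y')$. Put

$$S_0=\{x>x',\,a>0\},\qquad S_1=\{y>y',\,b>0\}.$$

By (2.1), the functions

$$u(x)=\int a^+p\,dy=\int a^-p\,dy,\qquad v(y)=\int b^+p\,dx=\int b^-p\,dx$$

are well defined, positive and finite almost everywhere.

Draw $x_0$ from a positive density $\pi$ on $(x',\sup I)$. Given $x_n$, draw $y_n$ from the density $(a^+p)(x_n,\cdot)/u(x_n)$. Given $y_n$, draw $x_{n+1}$ from the density $(b^+p)(\cdot,y_n)/v(y_n)$. By (4.2), the result is almost surely a staircase, with even points in $S_0$ and odd points in $S_1$.

For $x>x'$ let

$$\alpha_0(x)=\frac1{u(x)}\int_{y<y'}|a|p\,dy>0 ,$$

and note that $a<0$ on this range of integration. Multiply all the weights by a common positive factor so that $w_0a(z_0)=\alpha_0(x_0)u(x_0)/\pi(x_0)$. This does not affect summability. Induction using (2.3) gives, for every measurable $\phi\ge0$,

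$$E\,w_{2n}\phi(z_{2n})=\iint_{S_0}\alpha_n(x)\,\phi\,p,\qquad E\,w_{2n+1}\phi(z_{2n+1})=\iint_{S_1}\beta_n(y)\,\phi\,p,$$

where

$$\beta_n(y)=\frac1{v(y)}\int 1_{S_0}\,\alpha_n\,|b|\,p\,dx,\qquad \alpha_{n+1}(x)=\frac1{u(x)}\int 1_{S_1}\,\beta_n\,|a|\,p\,dy .$$

We have $\alpha_0\le1$. Suppose that $\sum_{k\le n}\alpha_k\le1$. Since $b<0$ on $S_0$, it follows that $\sum_{k\le n}\beta_k\le1$. For $x>x'$, the sections of $S_1$ and of $\{y<y'\}$ are disjoint subsets of $\{a<0\}$, so $\sum_{k\le n+1}\alpha_k\le1$. Both full series are therefore at most one, and

$$E\sum_k w_kW(z_k)\le\iint Wp<\infty .$$

The staircase is almost surely summable, so the corner is not sealed. This proves necessity in Theorem 2.1.

**5. Sufficiency. Construction of the density.**

**5(a). The general setup.** For $q\ge0$ with $N(q)=\iint(W+|a|+|b|)q<\infty$, define the column and row *imbalances*

$$Aq(x)=\int aq\,dy,\qquad Bq(y)=\int bq\,dx .$$

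Our plan is to show that any local imbalance can be cancelled by adding mass.

A *node* is a pair $(x,s)$ with $x\in I$, or a pair $(y,t)$ with $y\in J$, where $s$ and $t$ are signs. Column nodes and row nodes are regarded as distinct. The *opposite* $\bar\nu$ of a node $\nu$ is obtained by changing its sign. The node $(x,s)$ is **good** if $x$ has a neighborhood $U$ with the following property: for every continuous $u\ge0$ with compact support in $U$, there is $q\ge0$ with $N(q)<\infty$, $Aq=su$ and $Bq=0$ almost everywhere. Good row nodes are defined symmetrically.

We draw directed edges

$$\begin{aligned}(x,s)\to(y,t)&\quad\text{if }\ \operatorname{sign}a(x,y)=s,\ \ \operatorname{sign}b(x,y)=-t,\\ (y,t)\to(x,s)&\quad\text{if }\ \operatorname{sign}b(x,y)=t,\ \ \operatorname{sign}a(x,y)=-s .\end{aligned}$$

Edges persist under small changes of $x$ and $y$. Also, $\nu\to\mu$ holds if and only if $\bar\mu\to\bar\nu$.

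An edge $(x,s)\to(y,t)$ lets us move an imbalance from columns to rows. Choose a small rectangle $U\times V$ about $(x,y)$ on which $a$ and $b$ keep their signs and are bounded away from $0$ and $\infty$. Let $k$ be a continuous probability density with compact support in $V$. The *transfer* of $u$ is

$$q(x,y)=\frac{u(x)k(y)}{\int|a(x,y')|k(y')\,dy'} .\tag{5.1}$$

It satisfies $Aq=su$ and $Bq=-tv$, where $v(y)=\int|b|q\,dx$ is continuous, nonnegative and compactly supported in $V$. Transfers from rows to columns are defined symmetrically.

**Remark 5.1.** This graph is a continuous analogue of the implication graph of Aspvall, Plass and Tarjan (1979) for clauses with two literals. Following loops in systems of inequalities with two variables is an idea of Shostak (1981). What is special here is Lemma 5.2, where continuity reduces all obstructions to two shapes.

**5(b). Good nodes.**

**Lemma 5.1.**

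*(a) A node with an edge to a good node is good.*

*(b) A node with a path to its opposite is good.*

*(c) If a summable staircase starts at $(x_0,y_0)$, then $(x_0,+)$ is good.*

**Proof.** (a) Take $V$ small, and add to (5.1) a function with column imbalance $0$ and row imbalance $tv$.

(b) Let the node be $(x,s)$. Choose small neighborhoods along the path, using the same $U$ at its two ends. Given $u\not\equiv0$, make successive transfers along the path. Use fixed densities $k$ at all steps except the last, and use $k=u/\|u\|_1$ at the last. The function $v$ entering the last step satisfies $\|v\|_\infty\le C\|u\|_1$.

The intermediate imbalances cancel. Hence the sum $T(u)$ of the transfers satisfies

$$AT(u)=s(1+h)u,\qquad BT(u)=0,\qquad \|T(u)\|_\infty\le C\|u\|_\infty ,$$

where $h$ is continuous, $0\le h\le C$, and $C$ does not depend on $u$. Put $T(0)=0$. The function $T(u)/(1+C)$ has column imbalance $s(u-u_1)$, where $u_1$ is continuous and

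$$0\le u_1\le \frac{C}{1+C}\,u .$$

Repeat the construction with $u_1$, and continue. The resulting series converges uniformly and has support in a fixed compact set. Its sum is the required $q$.

(c) The staircase is an infinite path $(x_0,+)\to(y_0,+)\to(x_1,+)\to\cdots$. Each $x_n$ and each $y_n$ is a coordinate of at most two points $z_j$. We can therefore choose their neighborhoods so that, on the rectangle about $z_j$, both $a$ and $b$ stay within a factor $1+2^{-j}$ of their values at $z_j$, and $W\le CW(z_j)$.

Given $u$, let $q_j$ be the transfer made at $z_j$. Since $\prod(1+2^{-j})<\infty$, comparison with (2.3) gives $\iint q_j\le Cw_j$. Hence

$$N(q_j)\le Cw_j(W+|a|+|b|)(z_j).$$

For $n\ge1$ we have $a(z_{2n})\le\psi(y_n-y_0)\le CW(z_{2n})$, and similarly $b(z_{2n+1})\le CW(z_{2n+1})$. By (2.3), each term involving a negative value of $a$ or $b$ equals one involving a positive value. Thus $\sum N(q_j)<\infty$. The imbalances of $\sum q_j$ telescope in $L^1$, leaving $u$ in the columns and $0$ in the rows. ∎

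**Lemma 5.2.** *If there is no pinwheel and no sealed corner, every node is good.*

**Proof.** Suppose first that $\nu$ has an outgoing edge and is not good. Let $\mathcal R$ be the set of nodes reached from $\nu$ by paths of positive length. It is nonempty, open, and closed under following edges. By Lemma 5.1(a) it contains no good node. It also contains no pair $\mu,\bar\mu$. For otherwise, reversing the path from $\nu$ to $\bar\mu$ would give a path from $\mu$ to $\bar\nu$, and Lemma 5.1(b) would make $\nu$ good.

Let $(x,s)\in\mathcal R$, and consider the interval $H=\{y\in J:\operatorname{sign}(y-f(x))=s\}$. If $g(y)=x$ for some $y\in H$, then columns just to the left and right of $x$ lead to both $(y,+)$ and $(y,-)$, which is impossible. By continuity, $g-x$ has one sign on $H$. We have shown:

$$\text{if }(x,s)\in\mathcal R,\text{ then all }y\text{ on side }s\text{ of }f(x)\text{ occur in }\mathcal R\text{ with one common sign.}\tag{5.2}$$

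The corresponding statement holds for rows.

Label the upper end of each interval $+$ and the lower end $-$. Say that an end is *marked* $s$ if all points sufficiently near it occur in $\mathcal R$ with sign $s$. An end has at most one mark, and by (5.2) some end is marked. Again by (5.2), if an end of one interval is marked $s$, then the end $s$ of the other interval is marked. Following the marks, we arrive at a cycle of ends of length two or four.

*Length two.* After reflections, both upper ends are marked $+$. A point near the upper right corner with $a>0$ and $b>0$ would give an edge $(x,+)\to(y,-)$, although $(x,+)$ and $(y,+)$ are both in $\mathcal R$. So the corner is blocked. As it is not sealed, some summable staircase has $(x_0,+)\in\mathcal R$. This node is good by Lemma 5.1(c), a contradiction.

*Length four.* After a reflection, the cycle is right, top, left, bottom, and the marks of these ends are $+,-,-,+$. Let $(\inf I,x_-)$ and $(x_+,\sup I)$ be the largest end intervals all of whose points occur in $\mathcal R$ with the mark of that end. Define $y_-$ and $y_+$ likewise. The two ends of each interval have different marks, so these points are interior and $x_-\le x_+$, $y_-\le y_+$.

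If $x>x_+$, then by (5.2) every $y>f(x)$ occurs with the mark of the top. Hence $f(x)\ge y_+$. The other three inequalities in (2.2) follow in the same way. The curves form a pinwheel, again a contradiction.

So every node with an outgoing edge is good. If $(x,s)$ has no outgoing edge, then $g\equiv x$ near the end $s$ of $J$. There are thus at most two such column nodes and two such row nodes. For such an $(x,s)$, choose $y$ on side $s$ of $f(x)$ with both $(y,+)$ and $(y,-)$ good. Formula (5.1) still gives $Aq=su$, and $Bq$ is continuous and supported near $y$. Its positive and negative parts can be cancelled separately, so $(x,s)$ is good. Rows are treated in the same way. ∎

We can now finish the proof of sufficiency. Let $q_0\ge0$ be continuous with compact support in $I\times J$. By dominated convergence, $Aq_0$ and $Bq_0$ are continuous, and they have compact support. Split them into positive and negative parts, and then by finite partitions of unity. Lemma 5.2 supplies $q\ge0$ with $N(q)<\infty$ such that $q_0+q$ has both imbalances zero.

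Apply this to a sequence of functions $q_0$ whose sets of positivity cover $I\times J$, and call the results $p_j$. For sufficiently small $c_j>0$, the sum $\sum c_jp_j$ is positive, has finite $N$, and satisfies (2.1). Normalizing it gives $p$.

**5(c). Free corners.** When no staircases are needed, the construction is stable under changes of the curves.

**Proposition 5.1.** *Suppose that there is no pinwheel and all corners are free. For each compact rectangle $K\subset I\times J$ there are a compact set $K'\subset I\times J$ and constants $\varepsilon,C>0$ with the following property. Let $\tilde f,\tilde g$ be continuous and uniformly within $\varepsilon$ of $f,g$. Let $u,v$ be continuous real functions supported in the two sides of $K$. Then there is a continuous $q\ge0$, supported in $K'$, whose imbalances relative to $\tilde f,\tilde g$ equal $u$ and $v$ everywhere, and*

$$\|q\|_\infty\le C(\|u\|_\infty+\|v\|_\infty).$$

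*The function $q$ can be chosen to depend continuously on $(\tilde f,\tilde g,u,v)$ in the uniform norms.*

**Proof.** Strengthen the definition of a good node by requiring these properties of $q$, for all curves sufficiently near $f$ and $g$. On the finitely many rectangles belonging to a finite path, the signs and bounds of $a$ and $b$ persist for nearby curves. Formula (5.1) depends continuously on its data. The map $T$ is continuous for $u\not\equiv0$ by its formula, and at $u\equiv0$ by its bound. The geometric series converges uniformly for bounded $u$.

Hence Lemma 5.1(a) and (b) hold for the stronger notion. So does Lemma 5.2, since a cycle of length two would give a blocked corner and cannot now occur. Taking positive and negative parts and multiplying by a fixed partition of unity are continuous operations, and the result follows. ∎

In this case the $p_j$ above can be taken continuous and compactly supported, with imbalances zero everywhere. Letting $c_j$ decrease rapidly gives the last assertion of Theorem 2.1, whose proof is now complete.

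**6. Pairs of correlation curves.** In this section $f$ and $g$ are mean regressions on $\mathbb R$. Write $\sigma_1^2=\operatorname{var}X$, $\sigma_2^2=\operatorname{var}Y$, $\sigma^2(x)=\operatorname{var}(Y|x)$ and $\tilde\sigma^2(y)=\operatorname{var}(X|y)$. The correlation curves of Bjerve and Doksum are

$$\rho_{XY}(x)=\frac{\sigma_1f'(x)}{[\sigma_1^2f'(x)^2+\sigma^2(x)]^{1/2}},\qquad \rho_{YX}(y)=\frac{\sigma_2g'(y)}{[\sigma_2^2g'(y)^2+\tilde\sigma^2(y)]^{1/2}} .$$

Call a continuous density on $\mathbb R^2$ *admissible* if it has positive marginal densities, finite marginal and conditional variances, and continuously differentiable regressions. The joint density need not be positive.

**Theorem 6.1.** *Let $r_1,r_2:\mathbb R\to(-1,1)$ be continuous and not both identically zero. There is an admissible density with $\rho_{XY}=r_1$ and $\rho_{YX}=r_2$ if and only if neither of the following holds:*

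$$r_1(x)\ge0\ge r_2(y)\ \text{ for all }x,y;\qquad r_1(x)\le0\le r_2(y)\ \text{ for all }x,y. \tag{6.1}$$

**Proof.** Under (6.1), $f$ and $g$ are monotone in opposite directions. Then $\operatorname{cov}(X,f(X))=\operatorname{cov}(X,Y)=\operatorname{cov}(g(Y),Y)$ forces both to be constant. This proves necessity.

For sufficiency put $\theta_i=r_i/(1-r_i^2)^{1/2}$. We need a density for which

$$f'=\theta_1\sigma/\sigma_1,\qquad g'=\theta_2\tilde\sigma/\sigma_2 .\tag{6.2}$$

We obtain it from a fixed point near a reference pair of curves.

*Step 1: reference curves.* We choose continuous, compactly supported $\lambda_1,\lambda_2$ with values in $[0,1/2]$, and curves with $f_0'=\theta_1\lambda_1$ and $g_0'=\theta_2\lambda_2$, which do not form a pinwheel.

If $r_1(x)r_2(y)>0$ for some $x,y$, take narrow bumps at these two points. The total increments of $f_0$ and $g_0$ then have the same strict sign, which rules out a pinwheel.

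Otherwise one function, say $r_2$, vanishes identically, and the other takes both signs. Let $\lambda_2=0$, and let $\lambda_1$ consist of two separated bumps on which $r_1$ has opposite signs. Let $g_0\equiv c$, where $c$ lies between the bumps. A pinwheel would have $x_-=x_+=c$, and $f_0(c)$ would lie between $f_0(-\infty)$ and $f_0(\infty)$. But $f_0(c)$ is strictly above both or strictly below both.

The curves are bounded, so all corners are free. Choose $L$ such that $|f_0|,|g_0|\le L-2$ and the $\lambda_i$ vanish outside $[-L,L]$. Apply Proposition 5.1 with $K=[-5L,5L]^2$. We may take $\varepsilon\le1$ and $K'=[-L',L']^2\supset K$. Let $\mathcal K$ be the set of continuous pairs $(f,g)$ uniformly within $\varepsilon$ of $(f_0,g_0)$. All estimates below are uniform over $\mathcal K$.

*Step 2: a density with regressions $f$ and $g$.* Let $k$ be a continuous even probability density supported in $[-1,1]$. Put $k_\delta(z)=k(z/\delta)/\delta$ and $\tau(z)=e^{-|z|}/(1+|\theta_1(z)|+|\theta_2(z)|)$. For $(f,g)\in\mathcal K$, consider

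$$e^{-x^2}k\Big(\frac{y-f(x)}{\tau(x)}\Big)+e^{-y^2}k\Big(\frac{x-g(y)}{\tau(y)}\Big).$$

The first term has column imbalance zero and the second has row imbalance zero. The remaining imbalances are continuous, bounded and supported in $[-L,L]$, and they depend continuously on $(f,g)$. Cancel them by Proposition 5.1 and call the sum $p_1$.

The mass $Z$ of $p_1$ is bounded above and away from zero. On $[-L',L']$ the same is true of $\pi_1(x)=\int p_1\,dy$, and $\int y^2p_1\,dy$ is bounded. The second moments of $p_1$ are bounded.

We next set the conditional variances by adding a little mass far away. For parameters $\Gamma\ge1$, $M>L'+1$ and $\delta,h\in(0,1)$, let

$$p_2(x,y)=Z\Gamma^2M^{-2}k_h(y-M)\,\omega(x,y),$$

$$\omega(x,y)=\lambda_1(x)^2\pi_1(x)/Z+c_+(y)k_\delta(x-4L)+c_-(y)k_\delta(x+4L).$$

Here $c_\pm(y)$ are determined by $\int\omega\,dx=1$ and $\int x\,\omega\,dx=g(y)$. They lie in $[0,1]$, because $3/4\le c_++c_-\le1$ and $|c_+-c_-|\le5/16$. The row imbalance of $p_2$ is zero. Its column imbalance is supported in $[-5L,5L]$ and is $O(\Gamma^2/(M\delta))$.

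Define $p_3$ by interchanging the roles of the variables. Let $p_4$ be the function from Proposition 5.1 that cancels the imbalances of $p_2+p_3$, so that $\|p_4\|_\infty=O(\Gamma^2/(M\delta))$. Normalize $p_1+p_2+p_3+p_4$. The result is a continuous density with positive marginals and with regressions $f$ and $g$.

*Step 3: its variances.* Fix $\Gamma$ and $\delta$, and let $M\to\infty$. The total mass before normalization tends to $Z$, and on $[-L',L']$ the column mass tends uniformly to $\pi_1$. The contribution of $p_2$ to the second moment in column $x$ is

$$\Gamma^2\lambda_1(x)^2\pi_1(x)+O(\Gamma^2/\delta)1_D(x)+o(1),\qquad D=\{x:||x|-4L|\le\delta\}.$$

The contribution of $p_3$ to the total second moment of $X$ tends to $Z\Gamma^2$. So for all large $M$, uniformly in $h$,

$$|\sigma_1^2-\Gamma^2|\le C,\qquad |\sigma(x)-\Gamma\lambda_1(x)|\le C+C\Gamma\delta^{-1/2}1_D(x)\quad(|x|\le L'),$$

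where $C$ does not depend on the four parameters. For $|x|>L'$ we have $\sigma(x)\le\tau(x)$, except on $[M-h,M+h]$, where $\sigma(x)\le5L$. For large $\Gamma$ these bounds give

$$\int|\theta_1|\,\Big|\frac{\sigma}{\sigma_1}-\lambda_1\Big|\,dx\le C\Big(\Gamma^{-1}+\delta^{1/2}+h\max_{[M-1,M+1]}|\theta_1|\Big).$$

The same estimate holds for the other variable. Choose $\Gamma$ and $\delta$, then $M$, then $h$, so that both bounds are less than $\varepsilon$.

*Step 4: the fixed point.* By Step 3, the map

$$(f,g)\longmapsto\Big(f_0(0)+\int_0^x\theta_1\sigma/\sigma_1,\ \ g_0(0)+\int_0^y\theta_2\tilde\sigma/\sigma_2\Big)$$

sends the closed convex set $\mathcal K$ into itself. The integrands are dominated by a fixed integrable function, so the image is relatively compact in the uniform norm. At each point they depend continuously on $(f,g)$, so the map is continuous by dominated convergence. Schauder's theorem gives a fixed point. Since $\sigma$ and $\tilde\sigma$ are continuous and positive, the corresponding density is admissible and satisfies (6.2) everywhere. ∎

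**Remark 6.1.** For instance, $\rho_{XY}\equiv0.99$ and $\rho_{YX}\equiv0.01$ can hold together. The construction uses the sensitivity of variances to remote mass. We make no corresponding claim for curves based on interquartile ranges.

**7. General location parameters.** Correlation curves can also be built from location parameters such as the trimmed mean; see Bickel and Lehmann (1975) for the general notion. We show that even the sign restriction is then lost.

Let $\mathcal D$ be the set of positive continuous probability densities on $[0,1]$. Call $m:\mathcal D\to\mathbb R$ **smooth** if it satisfies the following two conditions.

(i) It is continuously differentiable in the uniform norm, with derivative $h\mapsto\kappa_p\int\psi_ph$ at $p$. Here $\kappa_p>0$, and $\psi_p$ is bounded, nondecreasing, not a.e. constant, and satisfies $\int\psi_pp=0$.

(ii) If $p_n\to p$ in $L^1$ within $\mathcal D$, then $\psi_{p_n}\to\psi_p$ in $L^1$.

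Thus $\kappa_p\psi_p$ is the influence function. The mean and the quantiles are smooth. So is the $\alpha$-trimmed mean, for which $\psi_p(y)$ is $y$ clipped at the $\alpha$- and $(1-\alpha)$-quantiles and then centered. So is the Hodges–Lehmann parameter, for which $\psi_p(y)=\frac12-F(2m(p)-y)$, where $F$ is the distribution function of $p$.

We call $m$ an *M-functional in the wide sense* if, for each of its values $t$,

$$\{p\in\mathcal D:m(p)=t\}=\Big\{p\in\mathcal D:\int\psi^tp=0\Big\}$$

for some bounded nondecreasing $\psi^t$ that is not a.e. constant. A *reversal* is a positive continuous density on $[0,1]^2$ whose regressions $f(x)=m(Y|x)$ and $g(y)=m(X|y)$ satisfy $f'>0$ and $g'<0$ everywhere. For a reversal and any positive scale parameters, $\rho_{XY}>0>\rho_{YX}$ throughout.

**Theorem 7.1.** *A smooth $m$ admits no reversal if and only if it is an M-functional in the wide sense.*

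**Proof.** We begin with an observation about signs.

**Lemma 7.1.** *Let $\psi$ be bounded, nondecreasing and not a.e. constant. Suppose that the set $\{p\in\mathcal D:\int\psi p=0\}$ is nonempty and that $m=t$ on it. Then $\operatorname{sign}(m(p)-t)=\operatorname{sign}\int\psi p$ for every $p\in\mathcal D$.*

**Proof.** Let $p_\lambda(y)\propto p(y)e^{\lambda y}$. By (i), the derivative of $m(p_\lambda)$ is a positive multiple of $\operatorname{cov}(\psi_{p_\lambda}(Y),Y)$ under $p_\lambda$, which is positive. Also $\int\psi p_\lambda$ increases strictly from $\psi(0+)<0$ to $\psi(1-)>0$. The two increasing functions $m(p_\lambda)-t$ and $\int\psi p_\lambda$ have the same zero, so they have the same sign at $\lambda=0$. ∎

Now let $m$ be an M-functional in the wide sense, and suppose that $(X,Y)$ is a reversal. Put $t=m(Y)$ and $t'=m(X)$. By the lemma, $E\{\psi^t(Y)|x\}$ has the sign of $f(x)-t$. It has mean zero, so it changes from negative to positive at some $x_0$. Hence

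$$E\,\psi^{t'}(X)\psi^t(Y)=E\big[\{\psi^{t'}(X)-\psi^{t'}(x_0)\}\,E\{\psi^t(Y)|X\}\big]>0 .$$

Conditioning on $Y$ shows that the same expectation is negative, a contradiction.

Conversely, suppose that there is no reversal. Fix $q\in\mathcal D$, and put

$$e(y)=y-\int y'q(y')\,dy',\qquad \mathcal E=\Big\{h\in C[0,1]:\int hq=\int h\psi_qq=0\Big\}.$$

At every point of $\mathcal D$, the derivative of $m$ in the direction $qe$ is positive. By the implicit function theorem, the level set of $m$ through $q$ is locally the graph $\{q(1+h+\varphi(h)e)\}$ over a small ball in $\mathcal E$. Here $\varphi$ is continuously differentiable and $\varphi(h)=o(\|h\|)$.

We claim that $\varphi\equiv0$. If not, then $\varphi(h)\ne0$ for some continuously differentiable $h$ in the ball, since such functions are dense in $\mathcal E$. For a nonzero continuous $s:[0,1]\to[0,1]$ vanishing at both ends, put

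$$R(s)=\int_0^1\varphi(s(z)h)\,dz\Big/\int_0^1s(z)\,dz .$$

This ratio is near $0$ when $s$ is small, and near $\varphi(h)$ when $s=1$ on most of the interval. So we can choose $s_+$ and $s_-$ with $R(s_+)<R(s_-)$.

Let $\psi_1$ be the function in (i) for the uniform density. Choose continuity points $x_\pm\in(0,1)$ of $\psi_1$ with $\psi_1(x_-)<0<\psi_1(x_+)$, and put $l_\pm=1/(|\psi_1(x_\pm)|\int s_\pm)$. For small $\delta$, let $S(x)=s_\pm((x-x_\pm)/(\delta l_\pm))$ on the two intervals $[x_\pm,x_\pm+\delta l_\pm]$, and let $S=0$ elsewhere. Consider the density

$$p(x,y)=q(y)\{1+S(x)h(y)+\varphi(S(x)h)e(y)\}.\tag{7.1}$$

All its conditional densities of $Y$ lie in the level set, so $f$ is constant. By (i), $g'(y)$ is a positive multiple of

$$\delta^{-1}\int\psi_{X|y}(x)\{S(x)h'(y)+\varphi(S(x)h)\}\,dx .\tag{7.2}$$

The normalizing constant contributes nothing here, because $\psi_{X|y}$ is centered.

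As $\delta\to0$, the conditional density of $X$ tends to the uniform density in $L^1$, uniformly in $y$. By (ii) and monotonicity, $\psi_{X|y}$ tends uniformly to $\psi_1(x_\pm)$ on the two shrinking intervals. So (7.2) converges uniformly in $y$ to

$$\{h'(y)+R(s_+)\}-\{h'(y)+R(s_-)\}<0 .$$

Fix $\delta$ so small that $g'<0$ on $[0,1]$. For small $\eta>0$, the implicit function theorem gives a continuous function $c_\eta$ such that adding $c_\eta(x)q(y)e(y)$ to (7.1) changes $f$ to $m(q)+\eta x$. Moreover $c_\eta\to0$ uniformly as $\eta\to0$. For small $\eta$ the density is still positive and $g'$ is still negative, so we have a reversal. This proves the claim.

Thus, near every $q$, the level set through $q$ coincides with $H_q=\{p\in\mathcal D:\int\psi_qp=0\}$. Let $G$ be the set of points of $H_q$ near which $\{m=m(q)\}$ coincides with $H_q$. It is nonempty and relatively open. At a limit point $p\in H_q$ of $G$, we have $m(p)=m(q)$, and the derivative of $m$ vanishes along $H_q$. Hence $H_p=H_q$ and $p\in G$. Since $H_q$ is convex, $G=H_q$. Lemma 7.1 now shows that the entire level set is $H_q$. ∎

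**Corollary 7.1.** *The $\alpha$-trimmed mean, for each $0<\alpha<1/2$, and the Hodges–Lehmann parameter admit reversals.*

**Proof.** For an M-functional in the wide sense, the functions $\psi_p$ along one level set are proportional. All densities symmetric about $1/2$ lie in one level set. For these two parameters, the formulas above show that the corresponding functions $\psi_p$ are not all proportional. ∎

**Remark 7.1.** Convex and linear level sets are central to the theory of elicitable functionals; see Osband (1985) and Gneiting (2011). In that theory they come from a loss function. Theorem 7.1 obtains them from the requirement that two regressions should not contradict each other.

**8. Examples.** In these examples $I=J=\mathbb R$.

**8(a). Lines, a banana and a pinwheel.** For $f(x)=\beta x$ and $g(y)=\gamma y$, there is a pinwheel exactly when $\beta\gamma\le0$. When $\beta\gamma\ge1$, a corner is sealed, both for means and for medians. We recover the classical condition that $0<\beta\gamma<1$ or $\beta=\gamma=0$.

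The banana $f(x)=x^2$ is compatible with every constant $g$, for all scores. The corners are free, and $f$ is not bounded above at either end, so there is no pinwheel.

The curves $f(x)=x$ and $g(y)=2\sin y-y$ both increase at the origin. They nevertheless satisfy (2.2) with $x_\pm=y_\pm=\pm\pi$, so they are incompatible for all scores.

**8(b). Coinciding regression curves.** Let $f$ be the increasing piecewise linear function with $f(n+\frac13)=n$ and $f(n+1)=n+\frac13$ for all integers $n$. Let $g=f^{-1}$, so that the two curves have the same graph. There is no pinwheel. The upper right and lower left corners are blocked, and the other two are free. By Corollary 3.2, the pair is incompatible for medians.

For means, take $z_{2n}=(n,n)$ and $z_{2n+1}=(n+1,n)$. At these points $(a,b)$ equals $(\frac23,-\frac13)$ and $(-\frac13,\frac23)$, respectively. Hence $w_k=2^{-k}$, and the staircase is summable. Its tails lie arbitrarily near the upper right corner, which is therefore not sealed. The graph is symmetric about the midpoint of each of its segments, so the lower left corner is not sealed either.

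By Theorem 2.1, there is an everywhere positive density with finite variances whose two mean regression curves coincide. For straight lines, such a coincidence would force $\rho=1$.

**8(c). Infinite variance.** The moment condition for means cannot be lowered to any order below two. Let $Z_1,Z_2$ be independent standard symmetric stable variables of index $\alpha\in(1,2)$, and set $X=Z_1+2Z_2$ and $Y=Z_1-Z_2/2$. This pair has a positive density and finite moments of all orders below $\alpha$.

For such variables, the regression of $\sum d_iZ_i$ on $\sum c_iZ_i$ is linear with slope $\sum d_i\operatorname{sign}(c_i)|c_i|^{\alpha-1}/\sum|c_i|^\alpha$; see Samorodnitsky and Taqqu (1994, Section 4.1). Here the two slopes have the signs of $1-2^{\alpha-2}>0$ and $1-2^{2-\alpha}<0$. The two regression lines therefore form a pinwheel.
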